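\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{probl}{Problem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A sharp law for bipartite matching\\ with few messages and many channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data center schedulers pair senders with receivers after a few exchanges of control messages, and some link capacity goes unused as a result.
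This article determines how much, when each link is divided into $k$ channels and $k$ is large.
Consider random bipartite graphs with Poisson degrees, in which first the number of hosts and then the mean degree tend to infinity.
Among all protocols that issue their grants at the $r$th one-way stage of messages, the smallest unused fraction of capacity is
\[
(1+o(1))^r\,\frac{1}{\sqrt{2\pi k}}\Bigl(\frac{\kappa}{\sqrt k}\Bigr)^{r-1},
\qquad
\kappa=\int_{\R}\Phi(z)\sqrt{1-\Phi(z)}\,dz\approx1.048,
\]
where $\Phi$ is the standard normal distribution function and $o(1)\to0$ as $k\to\infty$, uniformly in $r$.
Hosts may use addresses, shared randomness and messages of any length.
The algorithm that attains this value does so on all near-regular graphs of growing degree.
It reduces the loss of a single notify--request--grant--accept round from order $k^{-1/2}$, under uniform selection, to about $0.44\,k^{-3/2}$.
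Uniform thinning to $O(k)$ receivers rules out this gain if each pair holds at most one channel.
For $k=1$, in the same graph limit and as the target loss tends to zero, iterated uniform selection is shown to use at most $1.39$ times the optimal number of stages.
\end{abstract}

\section{Introduction}

A data center network (DCN) is too large for one scheduler to see all of its traffic.
Matching-based transport protocols therefore let the hosts decide among themselves who transmits to whom.
Every stage of control messages adds delay, so a designer needs to know what a given number of stages can achieve, and what one more is worth.

Mohanty et al.\ \cite{source} study the case of a single round, in which senders notify, receivers request, senders grant and receivers accept.
They combine random thinning with a preference for receivers of low degree, and raise the matched fraction on dense random graphs from about $0.63$ to about $0.73$.
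A centralized scheduler would match nearly every host, and they ask whether any single-round algorithm can close this gap.

The size of the gap depends on how finely a link can be shared.
The dcPIM protocol \cite{dcpim}, the main baseline in \cite{source}, divides each link into $k$ channels and matches channels rather than whole hosts.
The model of \cite{source} is the case $k=1$.
If senders grant their channels uniformly at random, a receiver obtains about $k\pm\sqrt k$ grants, and a fraction of order $k^{-1/2}$ of the capacity is lost.

This article finds the smallest possible gap for every number of stages, asymptotically in $k$ and with the exact constant.
Each one-way message multiplies the gap by $\kappa/\sqrt k$.
The optimal algorithm treats hosts unequally on purpose.
The loss at a host is proportional to the standard deviation of the number of channels it is given.
Since the square root is concave, it pays to move nearly all of the variance onto a few hosts, and to repeat this at every stage.

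\subsection{Related Work}

Three lines of research bear on our results: matching-based scheduling, lower bounds for local algorithms, and parallel load balancing.

Parallel iterative matching \cite{pim} repeats uniform selection among unmatched ports, and dcPIM \cite{dcpim} carries it over to DCNs.
The analysis in \cite{source} concerns two particular selection rules, and its comparison is with the centralized optimum.
We optimize over all algorithms with a given number of stages.

For $k=1$, Khoury, Purohit, Schild and Wang \cite{kpsw} show that $\Theta(\log(1/\epsilon))$ rounds are necessary and sufficient for a loss of $\epsilon$ on regular graphs of large degree.
Their lower bound, $10^{-5}\log(1/\epsilon)$, rests on the self-reduction method of Khoury and Schild \cite{ks}.
The work closest to ours is by Balliu, Casagrande, d'Amore and Olivetti \cite{bcdo}, who simplify that method and extend it to capacity $k$; see also \cite{bdo}.
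On regular graphs of large girth, they show that removing one round multiplies the loss by at most $c\sqrt k$, for a universal constant $c$ \cite[Lemma 3.6]{bcdo}.
The order of magnitude per stage in our lower bound is thus anticipated by their work.
We also take from \cite{ks,bcdo} the idea of conditioning the output on smaller and smaller views.
We know of no earlier algorithm that gains a factor of order $\sqrt k$ at every stage, and of no earlier determination of the constant.

In parallel load balancing, Lenzen, Parter and Yogev \cite{lpy} set acceptance thresholds somewhat below the final target so that fluctuations can be absorbed later.
We use a similar safety margin.
That unequal treatment of identical bins can help was shown by V\"ocking \cite{vocking} for sequential allocation.
Finally, the constraint that one host faces in our lower bounds is that of a reduced-form auction, for which priority rules are known to be extremal \cite{border}.

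\subsection{Contributions}

Let $r$ be the number of one-way stages up to and including the grants, so that the single round of \cite{source} has $r=3$. Define
\begin{equation}\label{eq:law}
\Lambda_r(k)\triangleq\frac{1}{\sqrt{2\pi k}}\Bigl(\frac{\kappa}{\sqrt k}\Bigr)^{r-1},
\qquad
\kappa\triangleq\int_\R g(\Phi(z))\,dz,
\qquad
g(p)\triangleq p\sqrt{1-p}.
\end{equation}
\begin{itemize}
\item \emph{An asymptotically optimal algorithm.}
On near-regular graphs of growing degree, the reserve cascade of Section~\ref{sec:alg} loses at most $(1+\eta)^r\Lambda_r(k)$, for all $r$ and all $k\ge k_0(\eta)$ (Theorem~\ref{thm:upper}).
\item \emph{A matching lower bound.}
On the random graphs of \cite{source}, every algorithm loses at least $(1-\eta)^r\Lambda_r(k)$ for $k\ge k_0(\eta)$ (Theorem~\ref{thm:lower}).
This holds for every fixed degree distribution of finite mean when $r$ is odd, and for Poisson degrees when $r$ is even.
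The two bounds give our main result, Corollary~\ref{cor:law}.
\item \emph{The cost of thinning.}
After uniform thinning to $d\ge k$ receivers, a single round with one channel per pair loses $\Omega(k^{-3/4}d^{-1/2})$ for large $k$ (Theorem~\ref{thm:thin}).
\item \emph{One channel.}
For $k=1$ and Poisson degrees of growing mean, the optimal loss lies between $2^{-r-1}$ and $e^{-\lceil r/2\rceil}$ (Theorem~\ref{thm:one}).
\end{itemize}

\noindent\textbf{Notation.}
We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $y^+=\max(y,0)$, and $x\sim y$ for adjacent hosts.
The ball $B_t(x)$ is the subgraph induced by the hosts within distance $t$ of $x$, together with their addresses.

\section{System Model}

\subsection{Mathematical abstraction}

The feasible graph $G=(U,V,E)$ has $N$ senders $U$ and $N$ receivers $V$, with addresses $1,\dots,N$ on each side.
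An edge means that the sender has data for the receiver.
Every host has $k$ channels.
Our lower bounds hold in the random model of \cite{source}, while our algorithms need only approximate regularity.

\begin{assum}[$D$-out graph]\label{as:out}
The random variable $D$ takes values in $\Z_+$, has mean $\mu\in(0,\infty)$, and does not depend on $N$.
Each sender independently draws a degree distributed as $\min(D,N)$, and then a uniformly random set of that many receivers.
\end{assum}

\begin{assum}[Near-regular graphs]\label{as:reg}
The graphs form a sequence, deterministic or random, with $N\to\infty$.
There are numbers $d=d_N\to\infty$ such that $\sum_{x\in U\cup V}\E\abs{\deg(x)-d}=o(Nd)$.
\end{assum}

\subsection{Problem formulation}

\begin{defn}[$r$-hop algorithm]
The hosts share a random seed that is independent of $G$.
As a function of the seed and of $B_r(u)$, each sender $u$ grants $Y_e\in\Z_+$ channels on each of its edges $e$, at most $k$ in total.
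For any host $x$, let $S_x\triangleq\sum_{e\ni x}Y_e$.
Receiver $v$ accepts $\min(S_v,k)$ channels, and the \emph{loss} is
\[
\ell\triangleq\frac1{kN}\sum_{v\in V}\E(k-S_v)^+ .
\]
The algorithm is \emph{simple} if $Y_e\le1$ for all $e$. It may depend on $N$, on $k$ and on the law of $G$.
\end{defn}

Let \emph{side $t$} be $U$ if $t\equiv r\pmod 2$, and $V$ otherwise.
Consider a protocol in which hosts know their neighbors, side $t$ sends messages along edges at stage $t$, and stage $r$ carries the grants.
Private coins can be regarded as part of the seed.
By induction, a host $x$ that speaks at stage $t$ knows no more than the seed and $B_t(x)$.
Every such protocol is therefore an $r$-hop algorithm.
Conversely, forwarding all information implements any $r$-hop algorithm.

The two-hop problem posed in \cite{source} is the case $r=2$.
The full NOTIFY, REQ, GRANT, ACCEPT round, which permits thinning, is the case $r=3$.
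Each further round trip adds two to $r$.

\begin{probl}\label{prob}
Find the smallest loss of an $r$-hop algorithm on a $D$-out graph, as $N\to\infty$ and then $\E D\to\infty$.
\end{probl}

\section{Reserve cascade algorithms}\label{sec:alg}

We define an algorithm $\RC(r,k)$ for every $r$ and all large $k$.
For $r=1$ it is uniform selection: each sender with at least $k$ neighbors grants one channel to each of $k$ random neighbors.

For $r\ge2$, hosts are divided into finitely many \emph{classes}.
A class $C$ lies on one side and has a weight $w(C)>0$.
Let $M$ be the larger of the two sides' total weights.
The seed assigns each address independently to a class $C$ of its side with probability $w(C)/M$, and with the remaining probability to no class.
Every host thus knows the classes of its neighbors.

\begin{defn}[Auction]
An auction of stage $t\in\{1,\dots,r-1\}$ is held by a class $C$ on side $t+1$.
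Each host of $C$ enters it with some number $R\le k$ of vacant channels.
The auction has $J\triangleq10rk$ bidding classes $C_1,\dots,C_J$ on side $t$, which are created for it and bid nowhere else.
Class $C_j$ has a bid count $n_j$ and weight $w(C)/n_j$.
\begin{itemize}
\item Stage $t$ (BID): Each host of $C_j$ bids to $n_j$ distinct random neighbors in $C$, or to none if it has too few. Each bid has an independent rank, uniform on $(j-1,j)$.
\item Stage $t+1$ (OFFER): Each host of $C$ offers one channel to each of its $R$ bids of smallest rank, or to all of its bids if there are fewer.
\item Stage $t+2$ (CONFIRM): A bidder with $X$ offers confirms a random set of $\min(X,k)$ of them and declines the rest.
\end{itemize}
\end{defn}

Let $\Gamma_R$ be the sum of $R$ unit exponential variables, independent of each other and of $R$. Put
\begin{equation}\label{eq:a}
a(x)\triangleq P\{\Gamma_R>x\},\qquad a_j\triangleq\int_{j-1}^{j}a(x)\,dx,\qquad
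\sigma_j^2\triangleq k(1-a_j),\qquad \zeta_j\triangleq\min(1,\sigma_j^2).
\end{equation}
Here $R$ has its limiting law under Assumption~\ref{as:reg}, and $a_j$ will be the chance that a bid from $C_j$ succeeds.

\begin{defn}[$\RC(r,k)$]
A root class of weight $1$ holds an auction of stage $1$ with $R=k$.
An auction of stage $t$, held by $C$, gives rise to the following further auctions.
\begin{itemize}
\item If $t+1\le r-1$, each $C_j$ holds an auction of stage $t+1$ with $R=(k-X)^+$.
\item If $t+2\le r-1$, then $C$ holds an auction of stage $t+2$, in which $R$ is the number of the host's offers that were just declined.
\end{itemize}
Auctions whose limiting $R$ is identically zero are omitted, so that $0<a_j<1$. The bid counts in an auction of stage $t$ are
\begin{equation}\label{eq:n}
n_j\triangleq
\begin{cases}
\lfloor k/a_j\rfloor, & t=r-1,\\
k, & t<r-1,\ \sigma_j\le k^{1/8},\\
\lfloor (k-k^{1/16}\sigma_j)/a_j\rfloor, & t<r-1,\ \sigma_j>k^{1/8}.
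\end{cases}
\end{equation}
At stage $r$, a sender grants one channel on each edge confirmed so far and on each edge where it is now making an offer.
\end{defn}

The vacancies in an auction are determined by auctions of earlier stages.
By Lemma~\ref{lem:local} below, their limiting law exists and does not depend on $M$.
The definition is therefore a valid induction on the stage.
Each host knows its $R$ before it has to make offers, no host commits more than $k$ channels, and no edge carries two bids.
Hence $\RC(r,k)$ is a simple $r$-hop algorithm.
It matches at least as many channels as there are edges confirmed by stage $r+1$.

\begin{rem}
The picture for a single round is as follows.
Most senders have low ranks and win all $k$ of their bids.
The variance of the first auction falls on a fraction of order $k^{-1/2}$ of the senders.
These aim slightly below $k$, and sell the remainder to receivers that were held in reserve.
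The variance of the second auctions falls on a fraction of order $k^{-1}$ of the receivers, each of which misses its target by about $\sqrt k$.
\end{rem}

\section{Performance analysis of the reserve cascade}

\subsection{Asymptotic independence}

\begin{lem}\label{lem:local}
Let hosts be assigned independently to finitely many classes, with fixed probabilities $f(C)>0$.
Suppose that some classes $C$ have a parent class on the other side, and that each host of such a class picks a uniform list of $n(C)$ distinct neighbors in the parent class, if it can.
Under Assumption~\ref{as:reg}, consider the graph of picks around a uniformly chosen host of a given class.
Its ball of any fixed radius converges in law to that of a tree generated as follows.
A host of class $C$ has its $n(C)$ picks, if $C$ has a parent.
For each child class $C'$ and each list position, it is also picked by an independent $\Pois(f(C')/f(C))$ number of new hosts of $C'$.
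\end{lem}
\begin{IEEEproof}
Call a host typical if it has degree $(1\pm\epsilon)d$ and has $(1\pm\epsilon)df(C)$ neighbors in each class $C$ of the other side.
If $\epsilon\to0$ slowly enough, Chebyshev's inequality shows that all but $o(N)$ hosts are typical, with high probability.
Reveal the $o(N)$ picks made by the other hosts.
Call a host $0$-good if it is typical and receives none of these picks.
Call it $(i+1)$-good if it is $i$-good and so are all but $\epsilon_id$ of its neighbors.
By Assumption~\ref{as:reg}, any set of $o(N)$ hosts has total degree $o(Nd)$.
So we can choose $\epsilon_i\to0$ such that, for each fixed $i$, all but $o(N)$ hosts are $i$-good.

Explore the picks breadth first from an $i$-good host, where $i$ exceeds the radius.
Suppose that boundedly many hosts have been seen, and that the current host $x\in C$ is $i'$-good with $i'\ge1$.
With probability $1-o(1)$, its unrevealed picks are new and $(i'-1)$-good.
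It has $(1+o(1))df(C')$ unseen $(i'-1)$-good neighbors in a child class $C'$.
These pick it at a given position with probability $(1+o(1))/(df(C))$, independently of one another, since the past only excludes boundedly many hosts from their lists.
The chance of a further pick from its $o(d)$ other neighbors in $C'$ is $o(1)$.
The Poisson limit theorem now gives the claim.
\end{IEEEproof}

\begin{lem}\label{lem:bin}
In the limit tree of $\RC(r,k)$, a host of the bidding class $C_j$ receives $X\sim\Bin(n_j,a_j)$ offers.
\end{lem}
\begin{IEEEproof}
Its $n_j$ targets carry independent subtrees.
Each target receives $\Pois(1)$ other bids from each bidding class, so the competing ranks form a unit-rate Poisson process on $(0,J)$.
The target's $R$ depends only on earlier auctions, and is independent of this process.
A bid of rank $x$ succeeds if fewer than $R$ points precede it, which has probability $a(x)$.
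\end{IEEEproof}

\subsection{Estimates for one auction}

We use the mean central limit theorem of Goldstein \cite{goldstein}.
If $Z$ is a sum of independent variables $\xi_i$ and has variance $s^2>0$, then the Wasserstein-$1$ distance between $Z$ and the normal law with the same mean and variance is at most $s^{-2}\sum_i\E\abs{\xi_i-\E\xi_i}^3$.
For Bernoulli summands this is at most $1$.
Thus, if $\mathcal G$ is standard normal and $f$ is $1$-Lipschitz,
\begin{equation}\label{eq:clt}
\abs{\E f(Z)-\E f(\E Z+s\mathcal G)}\le1 .
\end{equation}
By taking limits, \eqref{eq:clt} also holds for Poisson $Z$.

For a vacancy variable $R$, with the notation of \eqref{eq:a}, define
\[
F(R)\triangleq\sum_{j\ge1}g(a_j),\qquad H(R)\triangleq\sum_{j\ge1}a_j\zeta_j .
\]
Both depend only on the law of $R$, and both are at most $\sum_ja_j=\E R$.
In the rest of this section, $o(1)$ refers to $k\to\infty$ and is uniform in all other parameters.

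\begin{lem}\label{lem:est}
Let $p\in(0,1)$, $\sigma^2=k(1-p)$ and $\zeta=\min(1,\sigma^2)$.
Let $n$ be given by \eqref{eq:n} with $a_j=p$, and let $X\sim\Bin(n,p)$ and $R=(k-X)^+$.
Then $np=(1-o(1))k$, and the following hold for large $k$.
\begin{enumerate}
\item[(a)] If $t=r-1$, then $\E(X-k)^+\le\E(k-X)^+\le\sigma/\sqrt{2\pi}+2\zeta$.
\item[(b)] If $t<r-1$, then
\[
F(R)\le(\kappa+o(1))\sigma+k^{1/4}\zeta,\qquad
H(R)\le2k^{1/16}\sigma+k^{1/4}\zeta,\qquad
\E(X-k)^+\le k^{-10}\zeta .
\]
\item[(c)] For the constant vacancy $k$, we have $F(k)\le(\kappa+o(1))\sqrt k$ and $H(k)=O(\sqrt k\log k)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
In all three cases of \eqref{eq:n}, $k-k^{9/16}-1\le np\le k$. In particular, $X$ has variance at most $\sigma^2$.

(a) We have $0\le k-\E X\le1$.
This gives the first inequality and, with \eqref{eq:clt}, the bound $\E(k-X)^+\le\sigma/\sqrt{2\pi}+2$.
Since $n\ge k$, we also have $\E(k-X)^+\le\sigma^2$, which covers the case $\sigma<1$.

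(b) If $\sigma\le k^{1/8}$, then $X\le k$ and $\E R=\sigma^2\le k^{1/4}\zeta$, and all three bounds follow.
Suppose that $\sigma>k^{1/8}$, so that $\zeta=1$.
Put $b=k-\E X$.
Then $k^{1/16}\sigma\le b\le k^{1/16}\sigma+1$, and so $b=o(\sigma^2)$.
Bernstein's inequality gives $P\{X-\E X\ge y\}\le e^{-y/(3\sigma)}$ for $y\ge\sigma$.
Hence
\[
\E(X-k)^+\le3\sigma e^{-k^{1/16}/3}\le k^{-10},\qquad
H(R)\le\E R=b+\E(X-k)^+\le2k^{1/16}\sigma .
\]

To bound $F(R)$, take any sequence of parameters with $k\to\infty$.
The variance of $X$ is $(1-o(1))\sigma^2\to\infty$.
Also, $R-b=\E X-X+(X-k)^+$ and $\E(\Gamma_R-R)^2=\E R=o(\sigma^2)$.
Therefore $(\Gamma_R-b)/\sigma$ is asymptotically standard normal.
Its fourth moment is bounded, because $\abs{R-b}\le\abs{X-\E X}$ and $\E(\Gamma_R-R)^4=3\E R^2+6\E R=O(\sigma^4)$.
Since $g(q)\le\min(q,\sqrt{1-q})$, Markov's inequality gives $g(a(b+\sigma z))=O(\min(1,z^{-2}))$.
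By dominated convergence,
\[
\int g(a(x))\,dx=\sigma\Bigl(\int_\R g(1-\Phi(z))\,dz+o(1)\Bigr)=(\kappa+o(1))\sigma .
\]
The function $a$ is continuous and decreasing on $[0,\infty)$.
So $a_j$ is one of its values on $[j-1,j]$, and $g\circ a$ has total variation at most $2\max g<1$.
It follows that $F(R)$ exceeds the integral by at most $1=o(\sigma)$.

(c) The last argument applies with $b=k$ and $\sigma=\sqrt k$.
In $H(k)$, each term is at most $1$.
The terms with $\abs{j-k}>\sqrt k\log k$ sum to $o(1)$ by the Chernoff bounds for $\Gamma_k$.
\end{IEEEproof}

\subsection{The loss of the cascade}

\begin{thm}\label{thm:upper}
For every $\eta>0$ there is a $k_0$ such that, for all $k\ge k_0$ and all $r\ge1$, the loss of $\RC(r,k)$ under Assumption~\ref{as:reg} satisfies
\[
\limsup_{N\to\infty}\ell\le(1+\eta)^r\Lambda_r(k).
\]
\end{thm}
\begin{IEEEproof}
The number of unused channels at a host is a bounded local function of the graph of bids, so by Lemma~\ref{lem:local} we may compute in the limit tree.
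For $r=1$ we have $S_v\sim\Pois(k)$, and the loss is $e^{-k}k^k/k!\le(2\pi k)^{-1/2}$.

Let $r\ge2$.
To an auction with vacancies $R$, held by a class of weight $w$, assign the potential
\[
\Psi\triangleq w\bigl(F(R)+k^{-1/8}H(R)\bigr)\le2w\,\E R .
\]
Its bidding classes have weights $w_j=w/n_j=(1+o(1))wa_j/k$. Since $a_j\sigma_j=\sqrt k\,g(a_j)$,
\begin{equation}\label{eq:weights}
\sum_jw_j\sigma_j\le(1+o(1))\frac{wF(R)}{\sqrt k},\qquad
\sum_jw_j\zeta_j\le(1+o(1))\frac{wH(R)}{k}.
\end{equation}

Suppose that the stage is less than $r-1$.
By Lemma~\ref{lem:bin}, Lemma~\ref{lem:est}(b) and \eqref{eq:weights}, the auctions held next by the bidding classes have total potential at most
\[
(\kappa+o(1))\frac{wF(R)}{\sqrt k}+3k^{-3/4}wH(R)\le\lambda\Psi,
\]
where $\lambda=(\kappa+o(1))/\sqrt k$ depends only on $k$.
The declined offers, counted at the bidders, have total weight at most $k^{-10}\sum_jw_j\zeta_j\le k^{-10}\Psi$.
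Counting them at the hosts that made them gives the same total, in the finite graph and hence in the limit.
The auction that resells these channels therefore has potential at most $k^{-9}\Psi$.

Let $\Psi_t$ be the total potential of the auctions of stage $t$, with $\Psi_0=0$.
We have shown that $\Psi_{t+1}\le\lambda\Psi_t+k^{-9}\Psi_{t-1}$, and Lemma~\ref{lem:est}(c) gives $\Psi_1\le(\kappa+o(1))\sqrt k$.
By induction,
\begin{equation}\label{eq:psi}
\Psi_t\le(\lambda+k^{-8})^{t-1}(\kappa+o(1))\sqrt k .
\end{equation}

Consider a side of total weight $M\ge1$.
All of its hosts belong to classes, so the limiting loss is at most $1/(kM)$ times the weighted number of its unconfirmed channels.
A channel remains unconfirmed for one of three reasons.

First, an auction may have had no bid for it.
A host runs out of bids with probability at most $P\{\Pois(J)<k\}\le2^ke^{-J/2}\le e^{-4rk}$, and it holds at most $r$ auctions.
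This contributes at most $re^{-4rk}$ to the loss.

Second, it may have been offered and declined in an auction of stage $r-2$.
The weight of such channels is at most $k^{-10}\Psi_{r-2}$.

Third, it may be left over from an auction of stage $r-1$.
At a sender it is then a declined offer, and at a receiver it is one of $(k-X)^+$ missing offers.
By Lemma~\ref{lem:est}(a) and \eqref{eq:weights}, the weight of such channels on either side is at most $(1+o(1))\Psi_{r-1}/\sqrt{2\pi k}$.

Adding these contributions and using \eqref{eq:psi}, we obtain
\[
\limsup_{N\to\infty}\ell\le re^{-4rk}+k^{-11}\Psi_{r-2}+\frac{(1+o(1))\Psi_{r-1}}{k\sqrt{2\pi k}}\le(1+o(1))^r\Lambda_r(k),
\]
as claimed.
\end{IEEEproof}

\section{Performance limits of all algorithms}

We now show that $\kappa$ cannot be improved.
Before a stage, a host is uncertain about the grants on its edges.
Its neighbors act independently, so they cannot remove all of that uncertainty without making the host's total fluctuate.
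The function $g$ measures how much must remain.

\subsection{Reduction to a tree}\label{sec:tree}

Under Assumption~\ref{as:out}, consider the following random tree.
A receiver has $\Pois(\mu)$ children.
A sender has $D$ children if it is the root, and otherwise $D^\ast-1$, where $P\{D^\ast=i\}=iP\{D=i\}/\mu$.
Each vertex has an independent label $\xi$, uniform on $(0,1)$, which is read as the address $\lceil N\xi\rceil$.
Balls in the tree include the labels.

Explore $G$ breadth first from a uniformly chosen receiver.
While boundedly many hosts have been seen, each unseen sender is adjacent to the current receiver independently with probability $(1+o(1))\mu/N$.
Such a sender has asymptotically the degree $D^\ast$, and its other neighbors are new with high probability.
So the shape of the ball of radius $r+1$ converges in total variation to that of the tree.
Given the shape, the addresses are uniform and distinct on each side.
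The two balls, with their addresses, can therefore be coupled to agree with probability $1-o(1)$.

Fix the seed and run the algorithm on the tree, letting a sender that sees an impossible view grant nothing.
The loss changes by $o(1)$, uniformly over algorithms and seeds.
It thus suffices to prove our lower bounds for deterministic $r$-hop algorithms on the labeled tree, with $\ell=\E(k-S_v)^+/k$ at a receiver root $v$.

For a nonnegative function $f(e)$ of the labeled tree and a distinguished edge, put
\[
\avg f\triangleq\E\sum_{e\ni o}f(e),
\]
where $o$ is the root.
This number is the same for a sender root and a receiver root.
Both equal $\mu\E f(e)$ for an edge $e$ joining independent non-root subtrees of the two kinds, which is an instance of the mass transport principle \cite{al}.
In particular, $\E S_u=\E S_v\le k$.
Hence $\E(k-S_u)\le k\ell$ and $\E(S_v-k)^+\le k\ell$, so that on both sides
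\begin{equation}\label{eq:Delta}
\E\abs{S_o-k}\le\Delta\triangleq2k\ell .
\end{equation}

\begin{defn}
Let $Y_{ej}\triangleq\one{Y_e\ge j}$ for $1\le j\le k$.
For $t\ge1$, let $p_t(e,j)$ be the conditional mean of $Y_{ej}$ given $B_t(y)$, where $y$ is the endpoint of $e$ on side $t$.
It is computed by attaching independent subtrees at the boundary of that ball.
For a root $x$ on side $t\ge0$, let
\[
m_t\triangleq\E[S_x\mid B_t(x)],\qquad\delta_t\triangleq\E[\abs{S_x-k}\mid B_t(x)].
\]
Let $s_t^2\triangleq\sum_{e\ni x}\sum_jp_t(e,j)(1-p_t(e,j))$ for $t\ge1$, and $s_0^2\triangleq m_0$.
\end{defn}

Note that $p_r(e,j)=Y_{ej}$, that $\abs{m_t-k}\le\delta_t$, and that $\E\delta_t\le\Delta$.

\begin{rem}\label{rem:indep}
Let the root $x$ be on side $t-1$, and write $\E_x$ for expectation given $B_{t-1}(x)$.
For a neighbor $y$, the ball $B_t(y)$ consists of $B_{t-1}(x)$ and two further generations in the branch of $y$.
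If $t\ge2$, these balls are therefore independent under $\E_x$.
If $t=1$ and $x$ has Poisson degree, they are a Poisson number of independent, identically distributed balls.
In both cases $B_t(y)$ contains $B_{t-1}(x)$, so that for bounded $f$
\begin{equation}\label{eq:tower}
\E_x\sum_{e\ni x}Y_{ej}f(p_t(e,j))=\E_x\sum_{e\ni x}p_t(e,j)f(p_t(e,j)).
\end{equation}
For $t=1$, this follows from mass transport after multiplying by any function of the label of $x$.
\end{rem}

\subsection{What one stage can resolve}

In the rest of this section, hosts on side $0$ have Poisson degree. This holds if $r$ is odd or $D$ is Poisson.
For $\theta\in(0,1)$, let $\theta_-\triangleq\min(\theta,1-\theta)$ and
\[
\rho_\theta(y)\triangleq\max\{\theta y,(\theta-1)y\},\qquad
T_\theta(p)\triangleq\min\{(1-\theta)p,\theta(1-p)\},\qquad
I(\theta)\triangleq\varphi(\Phi^{-1}(\theta)).
\]
The function $\rho_\theta$ is the loss used in quantile regression \cite{kb}.
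It is convex and subadditive, and $\theta_-\abs y\le\rho_\theta(y)\le(1-\theta_-)\abs y$.
Also, $T_\theta(p)\le p(1-p)$.
Finally, let $h(y)\triangleq y/\sqrt{1+6y}$, which is increasing and $1$-Lipschitz for $y\ge0$.

\begin{lem}\label{lem:sum}
Let $Z$ be Poisson or a finite sum of independent Bernoulli variables, with variance $s^2$. Then
\[
\E\rho_\theta(Z-k)\ge\max\{I(\theta)s-1,\ \theta_-h(s^2)\}.
\]
\end{lem}
\begin{IEEEproof}
For any $c\in\R$, we have $\E\rho_\theta(c+s\mathcal G)\ge\E[(c+s\mathcal G)(\theta-\one{\Phi(\mathcal G)<\theta})]=sI(\theta)$.
The first bound follows from \eqref{eq:clt}.
For the second, let $W$ be the difference of two independent copies of $Z$.
Then $\E W^2=2s^2$ and $\E W^4\le2s^2+12s^4$.
H\"older's inequality gives $2\E\abs{Z-k}\ge\E\abs W\ge(\E W^2)^{3/2}(\E W^4)^{-1/2}\ge2h(s^2)$.
\end{IEEEproof}

\begin{lem}\label{lem:thr}
Let $1\le t\le r$, and let the root $x$ be on side $t-1$.
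Write $s=s_{t-1}$, $\delta=\delta_{t-1}$ and $\tau_\theta=\E_x\sum_{e\ni x}\sum_jT_\theta(p_t(e,j))$.
Then
\begin{align}
\Bigl(1+\frac1{\theta_-s}\Bigr)\tau_\theta+(1-\theta_-)\delta&\ge I(\theta)s-1\qquad\text{if }s>0,\label{eq:big}\\
2\tau_\theta+(1-\theta_-)\delta&\ge\theta_-h(s^2).\label{eq:small}
\end{align}
\end{lem}
\begin{IEEEproof}
Round the forecasts at the threshold $\theta$: put $\chi_{ej}=\one{p_t(e,j)>\theta}$ and $L=\sum_{e\ni x}\sum_j\chi_{ej}$.
We have
\[
\rho_\theta(\chi_{ej}-Y_{ej})=\theta\chi_{ej}(1-Y_{ej})+(1-\theta)(1-\chi_{ej})Y_{ej}.
\]
By \eqref{eq:tower}, the sum of these terms has conditional mean $\tau_\theta$. The bounds on $\rho_\theta$ and its subadditivity give
\begin{equation}\label{eq:round}
\E_x\sum_{e,j}\abs{\chi_{ej}-Y_{ej}}\le\frac{\tau_\theta}{\theta_-},
\qquad
\E_x\rho_\theta(L-k)\le\tau_\theta+(1-\theta_-)\delta .
\end{equation}
We claim that, under $\E_x$, the variable $L$ dominates in the convex order a variable $Z$ as in Lemma~\ref{lem:sum}, whose variance $\tilde s^2$ satisfies $\abs{\tilde s^2-s^2}\le\tau_\theta/\theta_-$.

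Suppose that $t\ge2$.
The variables $L_e=\sum_j\chi_{ej}$ are independent by Remark~\ref{rem:indep}.
As $p_t(e,j)$ is nonincreasing in $j$, we have $\chi_{ej}=\one{L_e\ge j}$.
Let $\chi'_{ej}$ be independent Bernoulli variables with means $q_{ej}=\E_x\chi_{ej}$.
For each $c\in\Z_+$,
\[
\E\Bigl(\sum_j\chi'_{ej}-c\Bigr)^+\le\sum_{j>c}q_{ej}=\E_x(L_e-c)^+,
\]
with equality at $c=0$.
So $L_e$ dominates $\sum_j\chi'_{ej}$ in the convex order, and $L$ dominates $Z=\sum_{e,j}\chi'_{ej}$.
Since $p_{t-1}(e,j)=\E_xY_{ej}$ and $q(1-q)$ is $1$-Lipschitz on $[0,1]$, the bound on the variance follows from \eqref{eq:round}.

Suppose that $t=1$.
Then $L=\sum_{i=1}^k i\Pi_i$ for independent Poisson variables $\Pi_i$.
By Jensen's inequality, $i\Pi_i$ dominates the sum of $i$ independent copies of $\Pi_i$.
So $L$ dominates $Z\sim\Pois(\E_xL)$.
Here $\abs{\tilde s^2-s^2}=\abs{\E_x(L-S_x)}$, and \eqref{eq:round} applies again.

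The claim gives $\tau_\theta+(1-\theta_-)\delta\ge\E\rho_\theta(Z-k)$.
It also gives $\tilde s\ge s-\tau_\theta/(\theta_-s)$ and $h(\tilde s^2)\ge h(s^2)-\tau_\theta/\theta_-$.
Both inequalities now follow from Lemma~\ref{lem:sum}, because $I(\theta)\le1$.
\end{IEEEproof}

\subsection{The sharp constant}

\begin{thm}\label{thm:lower}
For every $\eta\in(0,1)$ there is a $k_0$ with the following property.
Let $k\ge k_0$ and $r\ge1$, let Assumption~\ref{as:out} hold, and suppose that $r$ is odd or $D$ is Poisson.
Then every sequence of $r$-hop algorithms, simple or not, has
\[
\liminf_{N\to\infty}\ell\ge(1-\eta)^r\Lambda_r(k).
\]
\end{thm}
\begin{IEEEproof}
We first write $g$ as a mixture of the functions $T_\theta$.
Let $\nu(d\theta)=-g''(\theta)\,d\theta$, which is a positive measure because $g$ is concave.
Since $g(0)=g(1)=0$, integration by parts gives $g(p)=\int_0^1T_\theta(p)\,\nu(d\theta)$.
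With $z_\theta=\Phi^{-1}(\theta)$, we also have
\[
\int_\R T_\theta(\Phi(z))\,dz=(1-\theta)\int_{-\infty}^{z_\theta}\Phi(z)\,dz+\theta\int_{z_\theta}^\infty(1-\Phi(z))\,dz=I(\theta).
\]
Hence $\kappa=\int_0^1I\,d\nu$.
Choose $\beta\in(0,1/2)$ such that $\kappa_\beta\triangleq\int_\beta^{1-\beta}I\,d\nu>(1-\eta)\kappa$.
Put $K=\nu([\beta,1-\beta])$ and $g_\beta(p)=\int_\beta^{1-\beta}T_\theta(p)\,\nu(d\theta)$. Then
\begin{equation}\label{eq:gbeta}
g_\beta(p)\le\min\{g(p),\,Kp(1-p)\}.
\end{equation}
We estimate $\langle\sum_jg_\beta(p_t(e,j))\rangle$ from each of the two sides.

\emph{From side $t-1$.}
In the notation of Lemma~\ref{lem:thr}, let $\tau=\E_x\sum_{e,j}g_\beta(p_t(e,j))$.
Integrating \eqref{eq:big} and \eqref{eq:small} against $\nu$ over $[\beta,1-\beta]$ gives
\[
\Bigl(1+\frac1{\beta s}\Bigr)\tau+K\delta\ge\kappa_\beta s-K,\qquad
2\tau+K\delta\ge K\beta h(s^2).
\]
The first inequality yields $\tau+K\delta\ge(1-\eta)\kappa s$ once $s$ exceeds a constant depending on $\eta$.
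Below that constant, the second bounds $\tau+K\delta$ from below by a positive multiple of $s^2$.
So there is a $\gamma>0$, depending only on $\eta$, such that $\psi(s)\triangleq\min(s,\gamma s^2)$ satisfies
\begin{equation}\label{eq:from}
\tau+K\delta_{t-1}\ge(1-\eta)\kappa\,\psi(s_{t-1}).
\end{equation}
For $t=r$ we have $\tau_\theta=0$.
Taking $\theta=1/2$ in Lemma~\ref{lem:thr}, and decreasing $\gamma$ if necessary, we get in the same way
\begin{equation}\label{eq:last}
\frac{\delta_{r-1}}2\ge\frac{1-\eta}{\sqrt{2\pi}}\,\psi(s_{r-1}).
\end{equation}

\emph{From side $t$.}
Let $k$ be so large that $\gamma\sqrt k\ge\max(K,1)$ and $\lambda\triangleq(1-\eta)\kappa/\sqrt k\le1/2$.
At a root on side $t\ge1$, the Cauchy--Schwarz inequality and $s_t^2\le m_t$ give
\[
\sum_{e,j}g(p_t(e,j))\le\sqrt{m_t}\,s_t\le\sqrt k\,s_t+(m_t-k)^+ .
\]
Together with \eqref{eq:gbeta}, this shows that
\begin{equation}\label{eq:to}
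\sum_{e,j}g_\beta(p_t(e,j))\le\sqrt k\,\psi(s_t)+\delta_t .
\end{equation}

\emph{The recursion.}
Let $Q_t=\E\psi(s_t)$.
Take expectations in \eqref{eq:from} and \eqref{eq:to}, and use mass transport and \eqref{eq:Delta}. For $1\le t\le r-1$, this gives
\[
Q_t\ge\lambda Q_{t-1}-\frac{(K+1)\Delta}{\sqrt k}.
\]
Since $\psi(\sqrt m)\ge\min(m,k)/\sqrt k$, we have $Q_0\ge\sqrt k-\Delta/\sqrt k$.
By induction, $Q_{r-1}\ge\lambda^{r-1}\sqrt k-2(K+1)\Delta/\sqrt k$.
Substituting this into the expectation of \eqref{eq:last}, with $\Delta=2k\ell$, we obtain
\[
\Bigl(1+\frac{2(K+1)}{\sqrt k}\Bigr)\ell\ge(1-\eta)\frac{\lambda^{r-1}}{\sqrt{2\pi k}}=(1-\eta)^r\Lambda_r(k).
\]
The factor on the left tends to $1$ and does not depend on $r$ or $D$.
Applying the argument with $\eta/2$ in place of $\eta$ proves the theorem.
\end{IEEEproof}

The two theorems solve Problem~\ref{prob} for Poisson degrees and many channels.

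\begin{cor}[Sharp law]\label{cor:law}
Let $\ell_r^\ast(k,d,N)$ be the smallest loss of an $r$-hop algorithm on the $D$-out graph with $D\sim\Pois(d)$.
For every $\eta\in(0,1)$, all $k\ge k_0(\eta)$ and all $r\ge1$,
\[
(1-\eta)^r\Lambda_r(k)\le\liminf_{d\to\infty}\liminf_{N\to\infty}\ell_r^\ast(k,d,N)
\le\limsup_{d\to\infty}\limsup_{N\to\infty}\ell_r^\ast(k,d,N)\le(1+\eta)^r\Lambda_r(k).
\]
For odd $r$, the same holds with $D\equiv d$.
In particular, the optimal single-round loss is asymptotic to $\kappa^2(2\pi)^{-1/2}k^{-3/2}$ as $k\to\infty$.
\end{cor}
\begin{IEEEproof}
The lower bound is Theorem~\ref{thm:lower}.
If the upper bound failed, it would fail along a sequence with $d\to\infty$ and $N\ge d^2$.
Such a sequence satisfies Assumption~\ref{as:reg}, which contradicts Theorem~\ref{thm:upper}.
\end{IEEEproof}

\begin{rem}
Letting $r\to\infty$ shows that the centralized loss vanishes in this limit.
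Corollary~\ref{cor:law} therefore gives the gap between the best local and the best centralized algorithm.
\end{rem}

\section{Thinning and the single-channel case}

\subsection{Uniform thinning}

The $\max(d)$ thinning of \cite{source} turns a $D$-out graph with $D\ge d$ into a $d$-out intention graph.
The next result bounds every simple single-round algorithm that operates on this graph.

\begin{thm}\label{thm:thin}
There are absolute constants $c>0$ and $k_0$ such that, for $d\ge k\ge k_0$ and under Assumption~\ref{as:out} with $D\equiv d$, every sequence of simple $3$-hop algorithms has
\[
\liminf_{N\to\infty}\ell\ge c\,k^{-3/4}d^{-1/2}.
\]
\end{thm}

\begin{rem}
Uniform thinning must therefore keep $\Omega(k^{3/2})$ receivers to reach the optimal order $k^{-3/2}$.
The bids of $\RC(3,k)$ form a subgraph of limiting mean degree $O(k)$, but that subgraph is chosen by class and not uniformly.
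\end{rem}

\begin{IEEEproof}
We work on the tree, and drop the index $j$ because the algorithm is simple.
Extra grants do not increase the loss, so we may assume that $S_u=k$ at every sender.
We may also assume that $\Delta\le1$, since otherwise $\ell\ge1/(2k)$.
With $\theta=1/2$, inequality \eqref{eq:small} gives
\begin{equation}\label{eq:half}
4\,\E_x\sum_{e\ni x}p_t(e)(1-p_t(e))+\delta_{t-1}\ge h(s_{t-1}^2)\ge\frac{\min(s_{t-1},s_{t-1}^2)}{\sqrt7}.
\end{equation}

For $t=1$, this and mass transport give $4\E s_1^2\ge h(k)-2\Delta$.
Hence $\E s_1^2\ge\sqrt k/11$ for large $k$.
For a sender $u$, let $Z_u$ be its value of $s_1$ if $s_1^2\ge\frac12\E s_1^2$, and $0$ otherwise.
Then $A\triangleq\E Z_u^2\ge\sqrt k/22$, and the nonzero values of $Z_u$ lie in $[k^{1/4}/5,\sqrt k]$.
For an edge $e=(u,v)$, put $\omega_e=p_2(e)(1-p_2(e))$.
Since $\delta_1=0$, inequality \eqref{eq:half} with $t=2$ gives
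\begin{equation}\label{eq:flow}
\avg{\omega_eZ_u}\ge A/11 .
\end{equation}
We bound the left side from above, in three parts.

The variable $Z_u$ is a function of the labels of $u$ and of its $d$ neighbors.
Let $b(\xi)$ be the mean of $Z_u^2$ given that a specified neighbor has label $\xi$.
Call a receiver special if its label has $b(\xi)>4A$, and let $q$ be the probability of this event.
The number $X$ of special neighbors of $u$ is $\Bin(d,q)$, and $\E[Z_u^2X]\ge4Adq$.
The density $f=Z_u^2/A$ is at most $k$, so the entropy inequality gives
\[
\E[fX]\le\E[f\log f]+\log\E e^X\le\log k+2dq\le\log k+\tfrac12\E[fX].
\]
Thus $\E[Z_u^2X]\le2A\log k$.
Special receivers contribute at most $\E[Z_uX]\le10Ak^{-1/4}\log k=o(A)$ to \eqref{eq:flow}.

For any other receiver $v$, let $L_v=\sum_{u\sim v}Z_u^2$.
Given the label of $v$, this variable is compound Poisson, with mean at most $4dA$ and jumps at most $k$.
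So $\E e^{L_v/k}\le e^{7dA/k}$.
Using $L_v\le2ke^{L_v/(2k)}$, we get
\[
\E[L_v\one{L_v>16dA}]\le2ke^{-dA/k}\le2ke^{-A}=o(1).
\]
As $\sum_{e\ni v}\omega_eZ_u\le L_v$, such receivers with $L_v>16dA$ contribute $o(1)$.

If $L_v\le16dA$, the Cauchy--Schwarz inequality and \eqref{eq:half} with $t=3$ give
\[
\sum_{e\ni v}\omega_eZ_u\le4\sqrt{dA}\Bigl(\sum_{e\ni v}\omega_e^2\Bigr)^{1/2}\le4\sqrt{dA}\min(s_2,s_2^2)\le4\sqrt{7dA}\,\delta_2 .
\]
Altogether, $A/11\le o(A)+4\sqrt{7dA}\,\Delta$.
Hence $2k\ell=\Delta=\Omega(\sqrt{A/d})=\Omega(k^{1/4}d^{-1/2})$.
\end{IEEEproof}

\subsection{One channel: $k=1$}

For $k=1$ there is no normal approximation. We replace Lemma~\ref{lem:thr} by a quadratic inequality.

\begin{lem}\label{lem:quad}
Let $X_1,\dots,X_n$ be indicators with $\sum_iX_i\le1$, and let $\mathcal F_1,\dots,\mathcal F_n$ be independent $\sigma$-fields.
If $P_i=\E[X_i\mid\mathcal F_i]$, then
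\[
2\sum_i\E P_i^2\le1+\sum_i(\E P_i)^2 .
\]
\end{lem}
\begin{IEEEproof}
The form $[P,P']\triangleq\sum_i(2\E[P_iP_i']-\E P_i\,\E P_i')$ is positive semidefinite, and we must show that $[P,P]\le1$.
Give $i$ the score $Z_i=2P_i-\E P_i$.
Break ties with independent uniform variables, which we add to the $\mathcal F_i$.
Say that $i$ wins if its score is positive and the highest.
Let $X_i^\ast$ indicate this event, and let $P_i^\ast=\E[X_i^\ast\mid\mathcal F_i]$. Then
\[
[P,P]=\E\sum_iX_iZ_i\le\E\sum_iX_i^\ast Z_i=[P^\ast,P].
\]
By the Cauchy--Schwarz inequality, $[P,P]\le[P^\ast,P^\ast]$.

Let $Z'$ be an independent copy of the scores and tie breakers.
Then $\E(P_i^\ast)^2$ is the probability that $Z_i$ is positive and beats both $Z_j$ and $Z_j'$ for all $j\ne i$.
If in addition $Z_i$ beats $Z_i'$, it is the highest of all $2n$ scores.
Summed over $i$, this case has probability at most $1/2$.
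Otherwise $i$ wins in both copies, with the higher score in the second.
By symmetry, this has probability at most $(\E P_i^\ast)^2/2$.
Summing over $i$ gives $[P^\ast,P^\ast]\le1$.
\end{IEEEproof}

\begin{thm}\label{thm:one}
Let $k=1$ and $r\ge1$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:out}, let $D_0\sim\Pois(\mu)$ if $r$ is odd and $D_0=D$ if $r$ is even, and put $\chi=\E[D_0^{-1};D_0\ge1]$.
Every sequence of $r$-hop algorithms has $\liminf_N\ell\ge(1-\chi)2^{-r-1}$.
\item[(b)] Under Assumption~\ref{as:reg}, for every $\epsilon>0$, a form of iterated uniform selection is an $r$-hop algorithm with $\limsup_N\ell\le e^{-\lceil r/2\rceil}+\epsilon$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(a) On the tree, let each receiver accept the granting sender of smallest label, and let $X_e$ indicate that $e$ is matched.
Define $q_t(e)$ as we defined $p_t(e,j)$, with $X_e$ in place of $Y_{ej}$, and put $W_t=\avg{q_t^2}$.
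Since $q_{r+1}(e)=X_e$, we have $W_{r+1}=1-\ell$.
For $t\ge2$, apply Lemma~\ref{lem:quad} under $\E_x$ to the independent balls of Remark~\ref{rem:indep}.
This gives $2W_t\le1+W_{t-1}$, that is, $1-W_t\ge(1-W_{t-1})/2$.

For $t=1$, condition on the label and the degree $n$ of the root on side $0$, and list its branches in random order.
They are then independent, and each edge is matched with probability at most $1/n$.
By Jensen's inequality, conditioning also on $n$ can only increase $W_1$.
Lemma~\ref{lem:quad} thus gives $2W_1\le1+\chi$, and the bound follows.

(b) This is the classical behavior of parallel iterative matching \cite{pim}.
Let each sender draw $\lceil r/2\rceil$ disjoint random lists of $L$ neighbors.
In iteration $i$, an unmatched sender proposes to the first unmatched receiver on its $i$th list.
Each receiver that gets proposals accepts one, and all receivers announce their status.
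The last proposals are sent at stage $2\lceil r/2\rceil-1\le r$.
Let $f$ be the limiting unmatched fraction before an iteration, which is the same on both sides.
By Lemma~\ref{lem:local}, an unmatched receiver gets a Poisson number of proposals with mean $\sum_{m=1}^Lf(1-f)^{m-1}=1-(1-f)^L$.
As $L\to\infty$, each iteration therefore multiplies $f$ by $e^{-1}$.
\end{IEEEproof}

\begin{rem}
For Poisson degrees of growing mean, $\chi\to0$.
The number of stages needed for a loss of $\epsilon$ then lies between $\log_2(1/\epsilon)-1$ and $2\ln(1/\epsilon)+O(1)$.
As $\epsilon\to0$, the ratio of these bounds tends to $2\ln2<1.39$.
\end{rem}

\section{Conclusion}

We determined the capacity lost to limited communication in bipartite matching with many channels per host.
On random graphs with Poisson degrees of large mean, the best $r$-stage protocol loses a fraction $(1+o(1))^r\Lambda_r(k)$ as $k\to\infty$.
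The gap to centralized scheduling raised in \cite{source} thus remains positive, but a single round can reduce it to order $k^{-3/2}$ and no further.
The optimal algorithm moves the fluctuations of each stage onto a smaller reserve of hosts.

The results are asymptotic.
We have not bounded the degree that the reserve cascade needs, and its margins were chosen to simplify the proof rather than to perform well at small $k$.
We have not determined the exact decay rate per stage for $k=1$, which lies in $[1/2,e^{-1/2}]$, or whether Theorem~\ref{thm:thin} is tight.

\end{document}
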